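# Near-Optimal Error Guarantees for Distinct Values from Index Samples and Approximate Counts

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A database can usually do more than draw uniform rows. It keeps approximate counts for some predicates, and its indexes can return a random row that satisfies a predicate. We determine, up to polylogarithmic factors, the smallest ratio error with which $r$ such probes can estimate the number of distinct values, given a lower bound on that number. The predicates may overlap and may involve any columns. The answer is given by two linear programs, and one simple estimator attains it. The matching negative result holds for the statistics of every table, provided the counts are uncertain by a logarithmic factor, or by a factor of two if all are at least logarithmic.

We also settle the worst case, up to a constant factor and with exact counts, for any fixed set of composite indexes on the grouping columns. On $n$ rows the optimal error is $\Theta\big((n/r)^{(1-1/\rho)/2}\big)$, where $\rho$ is the fractional edge cover number of the indexes.

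## 1. INTRODUCTION

To cost a grouping or a duplicate elimination, a query optimizer needs the number of distinct values that the operation will produce. Charikar, Chaudhuri, Motwani, and Narasayya [5] showed how little can be promised when the only tool is access to rows. An estimator that reads $r\le n/2$ of the $n$ rows has worst-case ratio error $\Omega(\sqrt{n/r})$, even if it is adaptive, and their estimator GEE attains this order.

Their result concerns a table with no usable index, but most queries lie between that case and the case of a perfect index. A query may group by three columns when only pairs of them are indexed. It may group by an attribute correlated with an indexed one, or by columns that have histograms but no index. Each such structure says something about the answer. The optimizer would like to know how much, and how to use all of them together.

This paper answers both questions for arbitrary collections of sampling indexes and approximate counts. We identify two ways in which a table can defeat an estimator, and we measure each by a linear program. A feasible solution of either program yields hard tables. The dual solutions tell an estimator which indexes to probe. Up to polylogarithmic factors, there is therefore no third source of difficulty.

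### 1.1 Related Work

Haas et al. [10] compare many estimators based on a uniform sample, and the worst-case ratio error in that setting was found in [5]. For additive error, Raskhodnikova et al. [13] proved nearly linear lower bounds by matching moments. Valiant and Valiant [15] and Wu and Yang [17] then determined the sample complexity of support size estimation, and Wang [16] recently did so for the testing version. None of these works allows an index.

Sampling through an index goes back at least to Olken and Rotem [12]. In distribution testing it corresponds to conditional sampling [3, 4]. If *every* set may be conditioned on, support size can be estimated with very few queries [1]. We instead take the available sets as given. Eden et al. [6] consider a different kind of help, a predictor for the frequency of a sampled value.

Freitag and Neumann [8] combine a sample with per-column sketches to estimate the size of a multi-column grouping. Zhang et al. [18] give a recent experimental comparison for that problem. Upper bounds on the size of a relation from the sizes of its projections are due to Atserias, Grohe, and Marx [2], and are extended to dependencies in [9]. We know of no published matching bounds for general families of indexes.

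We borrow three techniques. Counting the trials that fit in a fixed budget is the self-adjusting coverage method of Karp, Luby, and Madras [11]. Lemma 3 is a version of the moment matching in [13, 17], with square-spaced nodes as in Špalek [14]. The sparsification step in Theorem 3 is the argument of Eisenbrand and Shmonin [7].

### 1.2 Overview and Discussion of Main Results

The two obstacles are the following.

**Hidden values:** A set of values can occupy so small a share of every indexed predicate that no probe finds any of them. This is the obstacle in [5]. We write $Z$ for the largest fractional number of such values.

**Ambiguous values:** A value can be easy to find while no index or count reveals whether it has one row or $m$ rows. We write $X(m)$ for the largest fractional number of such values.

If the table is known to have at least $d$ distinct values, the quantity that governs the error is

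$$\Psi=\frac Zd+\inf_{m\ge1}\Big(m+\frac{X(m)}d\Big).$$

Section 2 gives the definitions. Suppose the counts are accurate within a factor $\kappa$, and let $\Lambda$ be logarithmic in the number of rows and predicates.

Section 3 shows that every estimator has error $\Omega(\sqrt{\Psi/\Lambda^3})$. This improves to $\Omega(\sqrt{\Psi/\Lambda})$ if every predicate is indexed and $r\ge\Lambda^2$. The result holds whenever the counts and $d$ are those of some table, $\kappa\ge2$, and each count has room to grow by $\Lambda$.

Section 4 gives an estimator with error at most $25\kappa\sqrt\Psi$, with no such conditions. Taking $\kappa=\Lambda+1$, the two bounds match up to a power of $\Lambda$ for every design and the statistics of every table. We charge only for probes, not for solving the linear programs.

Section 5 treats composite indexes on the grouping columns. There we allow exact counts, remove the logarithmic gap in the worst case, and need no linear program. Two separately indexed columns give error $\Theta((n/r)^{1/4})$. Three columns with all pairs indexed give $\Theta((n/r)^{1/6})$. The result extends to tables that obey functional dependencies.

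Section 6 shows that the logarithmic gap in the general formula cannot be removed. It also shows that adaptivity can help by a polynomial factor, in contrast with [5].

## 2. PRELIMINARIES

Let $W$ be a finite set of possible tuples, partitioned into classes called *values*. Two tuples lie in the same class if they agree on the grouping columns. A *table* $T$ is a finite set of rows, each consisting of a tuple and an arbitrary unique identifier. For $R\subseteq W$, let $T(R)$ be the number of rows whose tuple is in $R$. Let $D$ be the number of values $u$ with $T(u)>0$.

A *design* is a family $\mathcal S$ of subsets of $W$, called *predicates*, some of which are *indexed*. The set $W$ is always an indexed predicate. A *probe* names an indexed predicate $R$ and returns an independent, uniformly random row among those in $R$. For example, a histogram contributes one unindexed predicate per bucket, and an index contributes one indexed predicate per key or key range. A predicate need not be a union of values.

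A *catalog* consists of integers $c_R\ge1$ for $R\in\mathcal S$ and an integer $d\ge1$. (A predicate with count zero is handled by deleting its tuples from $W$.) Put $n=c_W$. Given $\kappa\ge1$, a table *fits* the catalog if

$$c_R\le T(R)\le\kappa c_R\quad\text{for all }R\in\mathcal S,\qquad\text{and}\qquad D\ge d.$$

The catalog *of* a table $T_0$ records its exact counts and its number of distinct values. It may be viewed as statistics collected before further rows were inserted.

An estimator knows the design, the catalog and $\kappa$. It makes at most $r\ge1$ probes, and may be adaptive and randomized. It *achieves error* $\alpha$ if, on every table that fits, its output satisfies $D/\alpha\le\hat D\le\alpha D$ with probability at least $2/3$.

Define

$$b_R=\begin{cases}c_R/r&\text{if $R$ is indexed,}\\ c_R&\text{otherwise.}\end{cases}$$

Roughly, $b_R$ rows can be added to $R$ without being noticed. For $x\in\mathbb R_{\ge0}^W$ write $x(R)=\sum_{t\in R}x_t$. In the following programs $u$ ranges over values, $R$ ranges over $\mathcal S$, and all variables are nonnegative:

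$$Z=\max\{z(W):\ z(u)\le1,\ \ z(R)\le b_R\},\tag{1}$$

$$X(m)=\max\{x(W):\ x(u)\le1,\ \ x(R)\le c_R,\ \ x(u\cap R)\le x(u)\,b_R/m\}.\tag{2}$$

The last constraint says that $m$ rows of value $u$, spread in proportion to $x$, put at most $b_R$ rows in each predicate. Note that $X(m)$ is nonincreasing in $m$. We define $\Psi$ as in Section 1.2, and set

$$\Lambda=\lceil2\ln(100\,n|\mathcal S|)\rceil .$$

Distance between distributions always means total variation distance.

## 3. A NEGATIVE RESULT FOR EVERY DESIGN

We turn solutions of (1) and (2) into random insertions into a fixed table. For (1), the estimator will not see the new rows at all. For (2), it may see many of them and may pursue any value it finds. The last constraint in (2) ensures that, even then, it uncovers only an $O(1/m)$ fraction of that value's rows in expectation.

**THEOREM 1.** *Take any design and the catalog of any table $T_0$. Suppose that $\kappa\ge2$ and $(\kappa-1)c_R\ge\Lambda$ for all $R\in\mathcal S$. If an estimator with $r$ probes achieves error $\alpha$, then*

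$$\alpha=\Omega\big(\sqrt{\Psi/\lambda}\big),$$

*where $\lambda=\Lambda$ if every predicate is indexed and $r\ge\Lambda^2$, and $\lambda=\Lambda^3$ otherwise. The implied constant is absolute. The bound holds even if the estimator knows $T_0$ and knows that the input contains it.*

We need three lemmas.

**LEMMA 1.** *Let Scenario A be a random table that, with probability at least $9/10$, fits and has $D\le D_A$. Let Scenario B be a random table that, with probability at least $9/10$, fits and has $D\ge D_B$. If an estimator achieves error $\alpha$ and its outputs in the two scenarios are within distance $1/10$, then $\alpha^2\ge D_B/D_A$.*

PROOF. In Scenario A, the event $\hat D\le\alpha D_A$ has probability at least $0.6$. The event $\hat D\ge D_B/\alpha$ has probability at least $0.6$ in Scenario B, and hence at least $0.5$ in Scenario A. So the two events intersect. □

All our scenarios have the same form. Independently for each value $u$, we add a random number $J_u$ of rows to $T_0$. Their tuples are drawn independently from a distribution $\nu_u$ on $u$, and their identifiers are independent and uniform in $[0,1]$. Let $Y_R$ be the number of new rows in $R$.

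**LEMMA 2.** *Assume the conditions on $\kappa$ in Theorem 1, and suppose $E[Y_R]\le c_R/8$ for all $R$. Suppose also that either $J_u\le1$ always, or $J_u\nu_u(R)\le c_R/(2\Lambda)$ always, for all $u$ and $R$. Then the table fits with probability at least $0.99$.*

PROOF. Fix $R$ and put $\theta=\Lambda/((\kappa-1)c_R)$. Then $\theta\le1$ and $\theta c_R\le\Lambda$. We use $e^y\le1+2y$ on $[0,1]$.

In the first case, $Y_R$ is a sum of independent indicators, so $E[e^{\theta Y_R}]\le e^{2\theta E[Y_R]}$. In the second case $2\theta J_u\nu_u(R)\le1$, so

$$E[e^{\theta Y_R}]\le\prod_uE\big[e^{2\theta J_u\nu_u(R)}\big]\le e^{4\theta E[Y_R]}.$$

Both bounds are at most $e^{\Lambda/2}$. Markov's inequality gives $\Pr[Y_R>(\kappa-1)c_R]\le e^{-\Lambda/2}$. Now take a union bound over $\mathcal S$. The lower bounds in the catalog hold because the table contains $T_0$. □

**LEMMA 3.** *For integers $h\ge2$ and $L\ge1$ there are random variables $J_A,J_B\in\{0,\dots,hL^2\}$ such that:*

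1. *$J_B\ge1$ always, and $\Pr[J_A\ge1]\le4/h$;*
2. *$E[J_A]=E[J_B]\le2L$;*
3. *for $p\le1/(12hL)$, the variables $\mathrm{Bin}(J_A,p)$ and $\mathrm{Bin}(J_B,p)$ are within distance $2^{-L}$.*

PROOF. Take the $L+2$ nodes $0,1,h,4h,\dots,hL^2$. Give node $j$ a weight $w_j$ proportional to $1/\prod_{j'\ne j}(j-j')$, scaled so that $w_1=1$. These are divided-difference weights. They alternate in sign, and $\sum_jw_jP(j)=0$ for every polynomial $P$ of degree at most $L$. For $1\le i\le L$,

$$|w_{hi^2}|=\frac1{hi^2}\prod_{l\ne i}\frac{hl^2-1}{h|l^2-i^2|}\le\frac1{hi^2}\cdot\frac{2(L!)^2}{(L-i)!\,(L+i)!}\le\frac2{hi^2}.$$

The positive and negative parts of $w$ have the same total mass, which is at least 1. Normalize them to obtain the laws of $J_B$ and $J_A$ respectively. Node 0 belongs to $J_A$ and node 1 to $J_B$. The first $L$ moments agree, so the displayed bound gives the first two claims.

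The generating functions of the two binomial variables differ by

$$\sum_{k>L}\Big(E\tbinom{J_B}k-E\tbinom{J_A}k\Big)p^k(\zeta-1)^k .$$

The absolute values of the coefficients of this polynomial in $\zeta$ sum to at most

$$\sum_{k>L}\binom{hL^2}k(2p)^k\le\sum_{k>L}\Big(\frac{2e\,phL^2}k\Big)^k\le2^{-L}.\qquad□$$

PROOF OF THEOREM 1. We treat the two terms of $\Psi$ separately.

*Hidden values.* Let $z$ be optimal in (1). We show that $\alpha^2\ge Z/(1000d)$. Since $\alpha\ge1$, we may assume $Z\ge1000$.

**Scenario A:** The table is $T_0$.

**Scenario B:** Each value $u$ receives one new row with probability $z(u)/10$, with $\nu_u(t)=z_t/z(u)$.

Scenario B fits with probability at least $0.99$ by Lemma 2. By Chebyshev's inequality it has $D\ge Z/20$ except with probability $40/Z\le0.04$.

Couple the two executions until a probe returns a new row. A probe of $R$ does so with probability at most $Y_R/c_R$. The execution on $T_0$ is independent of the new rows, and $E[Y_R]/c_R\le1/(10r)$ for indexed $R$. So the executions differ with probability at most $1/10$. Lemma 1 gives $\alpha^2\ge Z/(20d)$.

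*Ambiguous values.* Let $2m$ be the value of the infimum in $\Psi$. We show that $\alpha^2=\Omega(m/\lambda)$. We may assume $m\ge1$, and then the definition of the infimum gives $X(m)/d\ge m$. Let $x$ be optimal in (2), and put

$$h=\Big\lfloor\frac m{768\lambda}\Big\rfloor,\qquad\sigma=\frac{X(m)}{16\Lambda},\qquad p=\frac{64}m .$$

If $h<2$ or $\sigma<100$, then $m=O(\lambda)$ and there is nothing to prove. Otherwise apply Lemma 3 with $L=\Lambda$, noting that $p\le1/(12h\Lambda)$. Make each value $u$ *active* independently with probability $x(u)/(16\Lambda)$, and let $\nu_u(t)=x_t/x(u)$.

**Scenario A:** The number of new rows for each active value is an independent copy of $J_A$.

**Scenario B:** The same, with $J_B$ in place of $J_A$.

In both scenarios $E[Y_R]\le x(R)/8\le c_R/8$. By (2) we have $\nu_u(R)\le b_R/m$. For either definition of $\lambda$, this gives

$$J_u\nu_u(R)\le\frac{h\Lambda^2b_R}m\le\frac{c_R}{768\Lambda}.$$

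So Lemma 2 applies. The expected number of active values is $\sigma$. By Chebyshev's inequality, Scenario B has $D\ge\sigma/2$ except with probability $0.04$. By Markov's inequality, Scenario A has $D\le d+80\sigma/h$ except with probability $0.05$.

It remains to compare the outputs. Define a *scan* of an indexed predicate $R$ to reveal each row in $R$ independently with probability $1/c_R$. We can simulate a probe by scanning until the result is nonempty and returning a uniform row of that result. A scan is nonempty with probability at least $1-1/e$, since $T_0$ has $c_R$ rows in $R$. Hence the simulation needs more than $64r$ scans with probability at most $1/40$. Cut it off at that point.

After scans of $R_1,\dots,R_i$, chosen adaptively, put

$$g_i(t)=\prod_{j\le i:\ t\in R_j}\Big(1-\frac1{c_{R_j}}\Big),\qquad G_i(u)=\sum_{t\in u}\nu_u(t)g_i(t).$$

Condition on all the $J_u$ and on the history, including which rows have been revealed. The likelihood of the history factors over rows. So the tuples of the unrevealed new rows are independent, and those of value $u$ have law $\nu_ug_i/G_i(u)$. The next scan therefore reveals each such row independently with probability $1-G_{i+1}(u)/G_i(u)$. The tuple of a newly revealed row has law proportional to $\nu_u(g_i-g_{i+1})$.

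The same process can thus be generated as follows. Give each new row of value $u$ an independent uniform threshold in $[0,1]$. Reveal it at the first scan $i$ for which $1-G_i(u)$ reaches its threshold, and only then draw its tuple from the law above. Rows of $T_0$ and previously revealed rows have known tuples, so their appearances can be generated directly.

Whatever the estimator does, for $i\le64r$ we have

$$1-G_i(u)\le\sum_{j\le i}\frac{\nu_u(R_j)}{c_{R_j}}\le\frac i{mr}\le p .$$

So only the rows with threshold at most $p$ matter. For each value there are $\mathrm{Bin}(J_u,p)$ of them, and their thresholds are independent and uniform on $[0,p]$. The output is therefore a randomized function of these counts, and it is the same function in both scenarios. By Lemma 3, the two vectors of counts are within distance $\sigma2^{-\Lambda}\le n2^{-\Lambda}\le0.01$.

Allowing for the cutoff, the outputs are within distance $0.01+2/40<1/10$. Lemma 1 gives

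$$\alpha^2\ge\frac{\sigma/2}{d+80\sigma/h}\ge\min\Big\{\frac\sigma{4d},\frac h{320}\Big\}=\Omega(m/\lambda).$$

Together with the bound for hidden values, this proves the theorem. □

A theorem of this generality needs some uncertainty in the counts. Exact counts for $W$ and for all the sets $W\setminus\{t\}$ would determine $D$ by subtraction.

## 4. A NEAR-OPTIMAL ESTIMATOR

We call our estimator WTE, for Waiting-Time Estimator. It draws a row and then uses the indexes to wait for a row with the same value. A value with many rows is drawn often, but each wait for it is short. The two effects cancel, so the time spent waiting measures the number of distinct values. Cutting off long waits introduces a bias, which is the term $m$ in $\Psi$.

**THEOREM 2.** *For every design, every catalog, every $\kappa\ge1$ and every $r\ge1$, WTE makes at most $r$ probes and achieves error $25\kappa\sqrt\Psi$.*

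We first analyze the estimator for a given probing plan, and then obtain a plan by duality.

### 4.1 Estimating from Waiting Times

For nonnegative weights $y$ on predicates, write $y[t]=\sum_{R\ni t}y_R$. A *cover* of $Q\subseteq W$ is a weighting of the indexed predicates with $y[t]\ge1$ for all $t\in Q$. Its *cost* is $\sum_Ry_Rc_R$.

Given a cover of cost at most $F$, a *draw* from $Q$ is the following step. Choose $R$ with probability $y_Rc_R/F$, doing nothing with the remaining probability. Probe $R$. If the returned tuple $t$ is in $Q$, accept the row with probability $1/y[t]$. On a table that fits, each row with tuple $t\in Q$ is accepted with probability

$$\sum_{R\ni t}\frac{y_Rc_R}{F\,T(R)\,y[t]}\in\Big[\frac1{\kappa F},\frac1F\Big].\tag{3}$$

A *plan* with parameters $F>0$ and $s\ge r$ consists of:

- a set $Q$ of *tracked* tuples, with a cover of cost at most $F$;
- a subset $Q'\subseteq Q$ such that $T(u\cap Q')\le\kappa s/r$ for every value $u$ and every table that fits;
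- for each value $u$, a cover of $Q_u=u\cap(Q\setminus Q')$ of cost at most $s$.

A *cycle* begins with one draw from $Q$ and continues according to the result.

- If no row is accepted, the cycle ends.
- If a row in $Q'$ is accepted, the cycle idles for $r$ steps.
- If a row in $Q_u$ is accepted, the cycle makes draws from $Q_u$, with $s$ in place of $F$, until one is accepted or $r$ have been made. Accepting the same row again counts.

WTE runs cycles for $r$ steps in total. If $N$ cycles were started, it computes

$$V=24\kappa F/N .$$

**LEMMA 4.** *Let $D_Q$ be the number of values with a tracked row, in a table that fits. With probability at least $2/3$,*

$$D_Q\le V\le144\kappa\,(F+2\kappa sD_Q)/r .$$

PROOF. Let $n_u=T(Q_u)$. By (3), a draw from $Q_u$ succeeds with probability $p_u\in[n_u/(\kappa s),\,n_u/s]$. If $n_u\ge1$, the expected wait is

$$\tau_u=\frac{1-(1-p_u)^r}{p_u},$$

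which lies between $\frac12\min\{r,1/p_u\}$ and $1/p_u$. Since $s\ge r$, it follows that $r/2\le n_u\tau_u\le\kappa s$.

Rows in $u\cap Q'$ wait $r$ steps each, for a total of at most $\kappa s$. So for each of the $D_Q$ values, the expected waits of its tracked rows sum to between $r/2$ and $2\kappa s$. Applying (3) to the first draw, the mean length $\mu$ of a cycle satisfies

$$\frac{rD_Q}{2\kappa F}\le\mu\le1+\frac{2\kappa sD_Q}F .\tag{4}$$

The cycle lengths are independent, identically distributed, and at most $r+1$. The number $N$ is the first index at which their sum reaches $r$. Wald's identity gives $\mu E[N]\le2r$, so $\Pr[N>12r/\mu]\le1/6$.

If $N<r/(6\mu)$, then the first $\lfloor r/(6\mu)\rfloor$ lengths sum to at least $r$. By Markov's inequality this also has probability at most $1/6$. Thus with probability at least $2/3$,

$$2\kappa F\mu/r\le V\le144\kappa F\mu/r .$$

Now apply (4). □

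### 4.2 Deriving the Plan

**LEMMA 5.** *For every $m\ge1$ there is a plan with $F=2rZ$ and $s=2rm$ such that every table that fits has*

$$D-D_Q\le2\kappa\big(Z+X(m)\big).$$

PROOF. The dual of (1) provides nonnegative numbers $a_u$ and $y_R$ with

$$\sum_ua_u+\sum_Ry_Rb_R=Z,\qquad a_u+y[t]\ge1\quad(t\in u).$$

Write $y=y^I+y^U$ for the indexed and unindexed parts. Discard $t\in u$ if $a_u+y^U[t]\ge1/2$. In a table that fits, choose one discarded row from each value that has one, and sum this inequality over the chosen rows. The number of such values is at most

$$2\Big(\sum_ua_u+\sum_Ry^U_R\,T(R)\Big)\le2\kappa Z .$$

The remaining tuples are covered by $2y^I$, at cost at most $2rZ$.

The dual of (2) provides nonnegative numbers $a'_u$ and $y'_R$, and a nonnegative weighting $w^u$ of the predicates for each value $u$. Writing $k_u=\sum_Rw^u_Rb_R/m$, they satisfy

$$\sum_ua'_u+\sum_Ry'_Rc_R=X(m),\qquad a'_u+y'[t]+w^u[t]-k_u\ge1\quad(t\in u).$$

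Discard also each $t\in u$ with $a'_u+y'[t]\ge1/2$. By the same argument, at most $2\kappa X(m)$ values have such a row. Let $Q$ be the set of tuples discarded in neither step. The bound on $D-D_Q$ follows.

Put $v^u=w^u/(k_u+1/2)$. Then $v^u[t]\ge1$ for $t\in u\cap Q$, and $\sum_Rv^u_Rb_R\le m$. Place $t\in u\cap Q$ in $Q'$ if the unindexed predicates contribute at least $1/2$ to $v^u[t]$. Then

$$T(u\cap Q')\le2\sum_{R\text{ unindexed}}v^u_R\,T(R)\le2\kappa m=\kappa s/r .$$

Twice the indexed part of $v^u$ covers $Q_u$, at cost at most $2rm=s$. □

PROOF OF THEOREM 2. Run the plan of Lemma 5 and set $U=V+2\kappa(Z+X(m))$. By Lemmas 4 and 5, with probability at least $2/3$,

$$D\le U\le290\kappa Z+576\kappa^2mD+2\kappa X(m).\tag{5}$$

Choose $m$ so that $m+X(m)/d$ is within a factor $625/576$ of its infimum. Since $D\ge d$, we obtain $D\le U\le625\kappa^2\Psi D$. WTE returns $\hat D=U/(25\kappa\sqrt\Psi)$. □

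Like GEE, the estimator comes with a confidence interval, here $[U/(625\kappa^2\Psi),\,U]$. The upper bound $U$ is valid whether or not $D\ge d$, since (5) does not use $d$.

## 5. COMPOSITE INDEXES WITH EXACT COUNTS

Suppose now that each of $\ell\ge1$ indexes is on a subset of the grouping columns. We ignore the other columns, so that tuples and values coincide. The estimator knows $n$ and the *exact* count of every key of every index. It may probe the table or the rows with a given key. We ask for the worst-case error over all tables with $n$ rows.

We also allow integrity constraints. Let $\mathcal H$ be a family of finite sets of tuples that is closed under taking subsets and contains a nonempty set. A table is *allowed* if its set of distinct tuples is in $\mathcal H$. Any collection of functional dependencies defines such a family.

Let $G(K)$ be the largest size, possibly infinite, of a member of $\mathcal H$ with at most $K$ keys in each index. For $1\le r\le n$, put

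$$M=n/r,\qquad\Gamma=\max_{K\ge1}\frac{\min\{G(K),M\}}K\ \ge1 .$$

**THEOREM 3.** *On allowed tables, every estimator with $r$ probes has worst-case error $\Omega\big(\sqrt{\Gamma/(\ell\log2\ell)}\big)$. This holds even if a probe may request the $j$-th row, in table order, of the table or of a key. Conversely, error $21\sqrt\Gamma$ is achievable.*

PROOF. *Lower bound.* We may assume $M\ge4$, since $\Gamma\le M$. Let $K$ attain the maximum. Choose $H\in\mathcal H$ with at most $K$ keys per index and

$$|H|=\min\{G(K),\lfloor M/4\rfloor\}\ge\Gamma K/8 .$$

Among the multisets of tuples from $H$ that have the same key counts as $H$, let $H'$ have the smallest support, say of size $S$. It has $|H|$ rows.

Distinct subsets of this support have distinct vectors of key counts. Otherwise, after removing common tuples, we would have two disjoint nonempty subsets with equal counts. We could then repeatedly subtract one and add the other until some multiplicity reached zero, shrinking the support. Counting the possible vectors gives

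$$2^S\le\binom{S+K}K^{\ell}\le\big(e(1+S/K)\big)^{K\ell},$$

and hence $S=O(K\ell\log2\ell)$.

**Scenario A:** The table consists of $\lfloor n/|H|\rfloor\ge4r$ consecutive blocks, each a copy of $H'$. Any remaining rows repeat one tuple of $H'$.

**Scenario B:** One uniformly random block is replaced by $H$.

Both tables are allowed, and they have $S$ and $|H|$ distinct values respectively. Let the identifiers be positions. Each block has the same key counts in both scenarios. So a probe lands in the same block in both, and has the same answer unless that block was replaced.

The executions therefore differ with probability at most $1/4$. As in Lemma 1, since $2/3+2/3-1/4>1$, we get $\alpha^2\ge|H|/S$.

*Upper bound.* Now let $K$ be the largest number of keys in any index of the input, so that $K\le D\le G(K)$. If $G(K)\le\Gamma K$, return $K\sqrt\Gamma$. Otherwise the definition of $\Gamma$ gives $M\le\Gamma K\le\Gamma D$.

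Put $s=\Gamma r$, and track a tuple if one of its keys has count at most $s$. Let $k$ be the largest number of keys with count above $s$ in any index. Then $k<M/\Gamma$. If $k\ge1$, we have $\min\{G(k),M\}\le\Gamma k<M$, and so $G(k)<M$. Hence fewer than $M$ distinct tuples of the table are untracked.

Cover the tracked tuples by the whole table, so that $F=n$. Cover each tracked value by its key of smallest count, and take $Q'$ empty. Lemma 4 does not require $W$ to be finite. With $\kappa=1$ it shows that, with probability at least $2/3$,

$$D\le V+M\le145M+288\Gamma D\le441\Gamma D .$$

Return $(V+M)/(21\sqrt\Gamma)$. □

In this setting WTE simply draws a row, selects that row's least frequent key, and, if the key is infrequent enough, samples its rows until the tuple recurs.

Let $\rho$ be the *fractional edge cover number* of the indexes. This is the least total weight that can be put on the indexes so that each grouping column lies in indexes of total weight at least 1. It is infinite if some column is in no index.

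**COROLLARY 1.** *Fix the grouping columns and the indexes on them. With unbounded column domains and no integrity constraints, the optimal worst-case error for $1\le r\le n$ is*

$$\Theta\big((n/r)^{(1-1/\rho)/2}\big).$$

PROOF. If $\rho=\infty$, then $G(1)=\infty$ and $\Gamma=M$.

Otherwise, a relation with at most $K$ keys per index has at most $K^\rho$ tuples [2]. Conversely, by duality there are nonnegative column weights $v_i$ with total $\rho$ and with total at most 1 in each index. A product of domains of sizes $\lfloor K^{v_i}\rfloor$ then has $\Omega(K^\rho)$ tuples. So $G(K)=\Theta(K^\rho)$ and $\Gamma=\Theta(M^{1-1/\rho})$. □

The case $\rho=\infty$ is the bound of [5]. For $k$ columns with every set of $j$ columns indexed, the exponent is $(1-j/k)/2$.

## 6. EXAMPLES

**Large answers.** Take composite indexes with $\rho<\infty$. In (2), a tuple can have positive weight only if each of its keys has count at least $mr$. Hence $X(m)\le(n/(mr))^\rho$. Also $Z\le n/r$. So $r=\lceil n/d^{1/\rho}\rceil$ gives $\Psi\le3$, and this many probes suffice for error $O(\kappa)$ whenever $D\ge d$.

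**Histograms and indexes.** Let $W=[K]^2$, with each tuple its own value, and let $T_0$ hold $K$ copies of each pair $(i,i)$. Take $r=K$ and $\kappa=2$, with one predicate for each key of each column. Here $n=K^2$ and $d=K$.

If these predicates are unindexed, the all-ones vector is feasible in (2) for $m\le K$, so $\Psi\ge K$. For large $K$, Theorem 1 forces error $n^{1/4}/\mathrm{polylog}\,n$. This is essentially the error of GEE with no histograms. If the predicates are indexed, then $X(m)=0$ for $m>1$ and $Z\le K$. So $\Psi\le2$ and the error is constant.

**Adaptivity.** Let $n=10k^3$ and $r=k$. A tuple is $(a,S,j)$, where $a\in[n^3]$ is a name, $S$ is a $k$-subset of $[n]$, and $j\in S$ is a position. Its value is $(a,S)$. Index the position, with one row per position, and take $d=n/k$ and $\kappa=1$. Each value meets only $k$ position predicates, and each has $b_R=1/k$. So $X(m)=0$ for $m>1$. Since $Z\le d$, WTE has constant error.

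Now partition the positions at random into sets of size $k$, and give each row its own part as $S$. In one scenario, each part receives a single random name. In the other, each row receives its own. A nonadaptive estimator meets two positions in the same part with probability at most $1/20$, and otherwise its view is the same in both scenarios. By Lemma 1 its error is at least $\sqrt k=\Omega(n^{1/6})$.

**The logarithmic gap.** Let $W$ be the only predicate, with at least $n$ possible values, and let $\kappa=2$. For $r,d\le n$ we have $\Psi=\Theta(\min\{n/r,n/d\})$.

Wu and Yang [17] estimate support size within $\varepsilon k$ from $O\big((k/\log k)\log^2(1/\varepsilon)\big)$ samples, when all nonzero probabilities are at least $1/k$. Take $k=2n$, $d=\lceil n/\ln n\rceil$ and $\varepsilon=1/(4\ln n)$. Then $r=\Theta(n(\log\log n)^2/\log n)$ probes give ratio error 2, while

$$\sqrt\Psi=\Theta\big(\sqrt{\log n}/\log\log n\big).$$

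So the factor $\sqrt\Lambda$ in the indexed case of Theorem 1 is necessary up to a factor $\log\log n$.

## 7. CONCLUDING REMARKS

With sampling indexes and approximate counts, hidden values and ambiguous values account for all the difficulty of distinct-values estimation, up to polylogarithmic factors. One computation gives an estimator, its confidence interval, and a proof that no estimator can do much better. For composite indexes on the grouping columns, the worst-case exponent depends only on the fractional edge cover number.

Two questions remain. Our programs have size polynomial in the number of possible tuples, and it would be useful to find compact plans for more designs than those of Section 5. We also do not know the optimal error for each individual catalog when overlapping counts are exact.
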